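# Weighted Tallying Bandits: The Exact Price of Approximate Repeated Exposure Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Weighted Tallying Bandit (WTB), the loss of an action depends on a weighted count of its plays in the last $m$ timesteps. Malik, Igoe, Li and Singh studied this model under Repeated Exposure Optimality with slack $\alpha$. For $K$ actions, horizon $T$ and a known bound $M\ge m$, they obtained complete policy regret (CPR) $\widetilde O(\sqrt{KT}+KM)+\alpha T$, and asked whether the term $\alpha T$ is always optimal. We answer this question by determining the minimax CPR up to universal constants. For $K\ge3$ and $T\ge4Km$ it is

$$
\sqrt{KT}+Km\log\Big(2+\frac{\log (T/K)}{\log(2+Km^2/T)}\Big)+\min\big\{\alpha T,\sqrt{K2^mT}\big\}.
$$

When $m$ and $\alpha$ are unknown, our algorithm still improves their guarantee. It removes the factors logarithmic in $K$ and $T$ from the $\sqrt{KT}$ term, reduces $Km\log T$ to $Km\log\log T$, and replaces $\alpha T$ by $\min\{\alpha T,m^22^m\sqrt{KT}\}$. We also show that the growth from $2^{m/2}$ to $2^m$ is an unavoidable price of adaptivity, up to a polynomial factor in $m$.

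## 1 Introduction

A worker who returns to a task after a break often needs several attempts to regain their usual accuracy. An algorithm that assigns tasks therefore changes the abilities it is trying to measure. Malik, Igoe, Li and Singh [1] introduced the WTB to model such effects. Their Repeated Exposure Optimality condition ($\alpha$-REO) says that some action, once fully warmed up, is within $\alpha$ of the smallest loss available in any situation. Their main theorem states that a variant of successive elimination has, with probability $1-\delta$, CPR at most

$$
4KM+Km\log T+800\sqrt{KT\log(2K\log(T)/\delta)}+\alpha T. \tag{1}
$$

For any fixed $\alpha>0$, this bound is linear in $T$. They observed that the last term is necessary when $\alpha$ is about $\sqrt{mK/T}$, and left other values open. Their lower bound for unknown memory also has $M$ where (1) has $KM$. We make the following contributions:

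- We give an algorithm that improves (1) using the same information. For fixed $m$ and $M$, its CPR is $O(\sqrt{KT})$ uniformly in $\alpha$ (Theorem 1).
- We determine the minimax CPR in all of $K,m,\alpha,T$, with no logarithmic gap, for $K\ge3$. The term $\alpha T$ is necessary up to $\alpha\asymp\sqrt{K2^m/T}$, and the regret stops growing there (Theorem 2). The main new ingredient is a lower bound that hides a good action sequence in a random background.
- We determine the cost of not knowing $m$ and $\alpha$ up to logarithmic factors. In particular, the term $KM$ is necessary (Theorem 3).

## 2 Problem Formulation

### 2.1 Weighted Tallying Bandit

There are $K\ge2$ actions and $T\ge K$ timesteps. Let $x_t$ be the action played at time $t$. The *$j$-pattern* at time $t$ is the pair $(x_t,y)$, where $y_i=\mathbb I(x_{t-i+1}=x_t)$ for $1\le i\le j$. Entries that refer to times before $1$ are zero. Since $y_1=1$, there are $d_j=K2^{j-1}$ such patterns. A *pattern* means an $m$-pattern.

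**Definition 1 ([1]).** A WTB with memory $m$ has unknown weights $w_x\in(0,1]^m$ and functions $h_x:\mathbb R\to[0,1]$. At a timestep with pattern $e=(x,y)$, the player observes an independent draw from a distribution on $[0,1]$ determined by $(x,w_x^\top y)$. Its mean is $h(e)=h_x(w_x^\top y)$.

The weights $w_{x,i}=2^{-i}$ make $y\mapsto w_x^\top y$ injective. Hence every assignment of distributions to patterns is a WTB, as in [1, Proposition 1].

Let $\operatorname{per}(y)$ be the least $P\ge1$ such that $y_i=y_{i+P}$ whenever both are defined. Two occurrences of a pattern $(x,y)$ are at least $\operatorname{per}(y)$ steps apart.

### 2.2 Complete Policy Regret

Let $\ell_t$ be the mean loss and $Y_t$ the observation at time $t$. Let $V^\star$ be the least total mean loss of any sequence of $T$ actions. The CPR is

$$
\mathcal R^{\rm cp}=\sum_{t=1}^T\ell_t-V^\star\ \ge 0 .
$$

### 2.3 Repeated Exposure Optimality

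Write $\mu(x)=h_x(\|w_x\|_1)$ for the loss of $x$ when it has been played $m$ times in a row.

**Definition 2 ([1]).** For $\alpha\in[0,1]$, a WTB satisfies $\alpha$-REO if some action $x^\star$ has $\mu(x^\star)\le h(e)+\alpha$ for every pattern $e$.

Let $R_{\mathcal A}(m,\alpha)$ be the supremum of the expected CPR of a possibly randomized algorithm $\mathcal A$ over these problems. Let $R^\star(m,\alpha)=\inf_{\mathcal A}R_{\mathcal A}(m,\alpha)$. Every such class contains the stochastic multi-armed bandits (sMAB), so the classical lower bound for Bernoulli bandits [2] gives

$$
R_{\mathcal A}(m,\alpha)\ge R_{\mathcal A}(1,0)\ge c\sqrt{KT}. \tag{2}
$$

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ hides only such constants. We study the following question.

> *How does the best achievable CPR depend on $\alpha$, and what is lost when $\alpha$ and $m$ are unknown?*

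## 3 Main Results

Our bounds use the nonincreasing function

$$
\lambda(z)=\log\Big(2+\frac{\log(T/K)}{\log(2+z)}\Big).
$$

It is at most of order $\log\log T$, and it is bounded once $z$ is a fixed positive power of $T/K$.

### 3.1 An Algorithm With Improved Regret

An algorithm that only repeats single actions cannot avoid the term $\alpha T$. An algorithm that estimates every pattern wastes time when $\alpha$ is small. We let strategies of both kinds compete. Each *bidder* proposes a block of actions together with a *bid*, which is an optimistic estimate of its loss per step. The lowest bid wins.

Bids are built from prices. For an average $\bar Y$ of $n$ observations, define the price

$$
\theta_{\varepsilon,L}(\bar Y,n)=\max\{0,\ \bar Y-\varepsilon\, r(n\varepsilon^2/L)+2\varepsilon\},\qquad r(u)=\max\{u^{-3/4},u^{-1/4}\}.
$$

---

**Algorithm 1: Lowest Bid for WTB**

**Require:** $K,T,M$; a tolerance $\delta\in(0,1/2]$, with $L=\lceil\log(1/\delta)\rceil$; a budget $B\ge\max\{KM,\sqrt{KTL}\}$; weights $p_1,\dots,p_M\ge0$ with sum at most $1$.

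1. Set $\varepsilon_0=KL/B$, $n_1=\lceil B/K\rceil$ and $n_{s+1}=\lceil 2n_s\max\{1,(n_s\varepsilon_0^2/L)^{-1/8}\}\rceil$.
2. Create an *action bidder* for each action $x$, with initial bid $0$. Its $s$th block plays $x$ for $2n_s$ steps. It then bids $\theta_{\varepsilon_0,L}(\bar Y,n_s)$, where $\bar Y$ averages the last $n_s$ observations of that block.
3. For all $j\le M$ and $k\ge1$ with $\varepsilon_{j,k}:=2^kd_jL/(p_jB)\le1$, create $L$ *pattern bidders* of type $(j,\varepsilon_{j,k})$. A bidder of type $(j,\varepsilon)$ acts as follows.
   - Its blocks have length $N=j-1+n$, where $n=\lceil j/\varepsilon\rceil$. The last $n$ steps are *scored*. It uses only its own scored observations.
   - It prices an unobserved $j$-pattern at $0$. If its number of observations of that pattern lies in $[2^s,2^{s+1})$, the price is $\theta_{\varepsilon,1}(\bar Y,2^s)$, where $\bar Y$ averages the first $2^s$ of them.
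   - It proposes a block that minimizes the average price of the scored steps. Its bid $v$ is this minimum plus $2\varepsilon$.
   - It keeps an account, initially $0$. After each of its blocks it adds $(j-1)+\sum_{\rm scored}Y_t-Nv$. It retires when the account exceeds $C_0d_j/\varepsilon$, where $C_0$ is the constant in Lemma 2.
4. Repeatedly play the block of the unretired bidder with the lowest bid, stopping at time $T$. Break all ties by a fixed rule.

---

**Theorem 1.** *Consider any WTB with memory $m\le M$ that satisfies $\alpha$-REO. The CPR of Algorithm 1 is at most $C\Phi$, both in expectation and with probability at least $1-\delta$, where*

$$
\Phi=B+Km\,\lambda\Big(\frac{B^2}{KTL}\Big)+\min\Big\{\alpha T,\ \frac{K2^mTL}{p_mB}\Big\}.
$$

Division by zero is read as $+\infty$. The proof is in Appendix A.

**Comparison to the Earlier Bound.** Take $B=KM+\sqrt{KTL}$ and $p_j=1/(j(j+1))$. This choice uses neither $m$ nor $\alpha$, and gives CPR of order

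$$
KM+Km\,\lambda(1)+\sqrt{KT\log(1/\delta)}+\min\Big\{\alpha T,\ m^22^m\sqrt{KT\log(1/\delta)}\Big\}. \tag{3}
$$

Up to a universal constant, the first term equals that of (1) and the other three improve on it.

**Computation.** A pattern bidder can plan by dynamic programming over $K^{j-1}$ states, and only $j\le\log_2(B/K)$ occurs. For $B\le T$, the running time is polynomial in $T$ for fixed $K$ and $\delta$, and quasi-polynomial when $K$ grows. Setting every $p_j=0$ removes all planning and gives (3) with last term $\alpha T$.

### 3.2 The Minimax Regret

**Theorem 2.** *For all $K\ge3$, $m\ge1$, $\alpha\in[0,1]$ and $T\ge4Km$,*

$$
R^\star(m,\alpha)\asymp\sqrt{KT}+Km\,\lambda(Km^2/T)+\min\big\{\alpha T,\sqrt{K2^mT}\big\}.
$$

*For $K=2$ the same upper bound holds, and the lower bound holds with $2^m/m$ in place of $2^m$.*

The proof is in Appendix B.

**Optimality of the $\alpha T$ Term.** For $K\ge3$, the term is necessary exactly when $\alpha=O(\sqrt{K2^m/T})$. In particular, it is necessary for every $\alpha$ once $m\ge\log_2(T/K)$. Since $1$-REO is vacuous, Theorem 2 also gives the minimax CPR of the unrestricted WTB, which is $\Theta(\min\{T,\sqrt{K2^mT}\})$.

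**Idea of the Lower Bound.** The natural construction hides one good cycle among otherwise identical patterns. It yields only $2^m/m$, because a cycle has about $m$ patterns and any one of them reveals it. We instead make a constant fraction of all patterns good at random, at a density too low to contain a long, mostly good action sequence. We then plant one such sequence. A single good pattern now says very little, and detecting the planted sequence requires learning a constant fraction of the patterns.

### 3.3 Adaptivity To Memory Capacity & Slack

The worst-case regret of an algorithm on sMAB limits how much it can explore. This constrains its regret on every larger class.

**Theorem 3.** *Let $\mathcal A$ be any algorithm and let $\beta=R_{\mathcal A}(1,0)$. For all $m\le T/(4K)$ and $\alpha\in[0,1]$:*

*(a) $R_{\mathcal A}(m,\alpha)\ge c\big(\beta+\min\{\alpha T,\ K2^mT/(m\beta)\}\big)$.*

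*(b) If $\beta\le Km/8$, then $R_{\mathcal A}(m,0)\ge T/8$.*

By (a), an algorithm with $O(\sqrt{KT})$ regret on sMAB must suffer $\Omega(\min\{\alpha T,2^m\sqrt{KT}/m\})$. So the factor $2^m$ in (3) cannot be reduced to the $2^{m/2}$ of Theorem 2. By (b), an algorithm with nontrivial regret at memory $M$ pays $\Omega(KM)$ even when the true memory is $1$.

Together with Theorem 1, this shows that varying $B$ captures every achievable tradeoff, up to logarithmic factors.

**Corollary 1.** *For every algorithm $\mathcal A$, a single choice of inputs to Algorithm 1 has worst-case expected CPR at most $C(\log T)^3R_{\mathcal A}(m,\alpha)$, simultaneously for all $m\le T/(4K)$ and $\alpha\in[0,1]$.*

Both proofs are in Appendix C.

## 4 Related Work

**Tallying Settings.** The closest work is [1]. Its lower bound for the unrestricted WTB is $\widetilde\Omega(\min\{2^m,T\}/m)$, which stops growing with $T$. For unweighted tallies, Malik, Li and Singh [3] prove bounds of $\widetilde O(mK\sqrt T)$ and $\widetilde\Omega(\sqrt{mKT})$. Our exponential lower bounds need unequal weights and do not apply to that subclass.

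**Related Non-Tallying Settings.** Ortner [4] studies optimistic planning under deterministic transitions. Clerici et al. [5] use blocks with a warm-up prefix for linear bandits with memory. Liu and Jia [6] obtain an additive memory cost in that setting, with leading term $\widetilde O(d\sqrt T)$ in dimension $d$. Encoding our patterns as coordinates gives $d=K2^{m-1}$, whereas our rate is $\sqrt{dT}$.

**Model Selection.** Our prices follow the shifted indices of Lattimore [7], which build on MOSS [8]. Theorem 3(a) adapts his tradeoff argument. Cutkosky, Das and Purohit [9] combine algorithms by shifted indices, discard those that break their promises, and duplicate them to raise the success probability. We use all three ideas. Their general guarantee has the same shape as Theorem 1, but with factors of $\log T$ that we need to avoid. The auction viewpoint appears in [10].

**Limited Switching.** The $\log\log T$ phenomenon and the time grid in Proposition 2 come from work on switching costs and batched bandits [11, 12, 13, 14]. Our treatment of the term $Km\lambda$ adapts these methods.

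**Planted Structures.** Arias-Castro et al. [15] study the detection of a planted path. Adaptive query bounds for planted subgraphs appear in [16, 17]. Like [17], we bound the number of queries that hit the planted object. We combine this with the standard truncated second moment method.

## 5 Discussion

We have found the minimax CPR of WTB under approximate REO, and the price of adapting to its parameters. Some gaps remain. For $K=2$, our minimax bounds can differ by a factor $\sqrt m$. The adaptive $\alpha$-dependent terms can differ by a factor $m^3$. Both gaps arise only when $m=O(\log T)$.

Our results are theoretical. The constants in the lower bound are very far from practical, and beating $\alpha T$ uses a planning step that is much more expensive than successive elimination.

## Appendix A: Analysis of Algorithm 1

We draw observations in advance, using an independent table for each bidder and pattern. Thus the successive bids of an action bidder are defined even for blocks that it never gets to play. The same holds for a pattern bidder with $j=m$, and distinct such bidders evolve independently.

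Since $d_j\ge2j$, every pattern bidder has block length $N\le 2j/\varepsilon\le d_j/\varepsilon\le B$.

### A.1 Proof of Theorem 1

We use two lemmas, proved in Appendices A.2 and A.3.

**Lemma 1.** *Let $\varepsilon>0$, $L\ge1$ and $u_s=n_s\varepsilon^2/L$, where the positive integers $n_s$ satisfy*

$$
2n_s\le n_{s+1}\le3n_s\max\{1,u_s^{-1/8}\}.
$$

*Let $\bar Y_s$ be an average of $n_s$ independent $[0,1]$ variables with mean $\mu$, and let $\theta_s=\theta_{\varepsilon,L}(\bar Y_s,n_s)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le Ce^{-L}$ such that*

$$
\sup_s\theta_s\le\mu+\varepsilon(2+Z),\qquad\sum_sn_{s+1}(\mu-\theta_s)_+\le\frac L\varepsilon(C+Z).
$$

**Lemma 2.** *There is a universal $C_0$ with the following property. With probability at least $1-e^{-2}$, a bidder of type $(m,\varepsilon)$ that is run forever never retires, and all its bids are at most $(V^\star+N)/T+C_0\varepsilon$. In this case we say that it succeeds.*

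Let $v_t\ge0$ be the winning bid in force at time $t$. Then

$$
\mathcal R^{\rm cp}=\sum_t(\ell_t-v_t)+\Big(\sum_tv_t-V^\star\Big).
$$

Call a nonnegative random variable *small* if its expectation is at most $Ce^{-L}\Phi$. Write $z=B^2/(KTL)\ge1$.

**Number of action blocks.** At most $K/2+1$ action blocks have $n_s\ge T/K$, because each complete one lasts at least $2T/K$ steps.

For the other blocks, let $u_s=n_s\varepsilon_0^2/L$ and $g_s=\log(256/u_s)$. If $n_s<T/K$, then $u_s<1/z\le1$. So $g_s>\log(256z)$, and the inequality $u_{s+1}\ge2u_s^{7/8}$ gives $g_{s+1}\le\frac78g_s$. Also $g_1\le\log(256z)+\log(T/K)$. Hence at most $C\lambda(z)$ indices $s$ have $n_s<T/K$. In total there are at most $CK\lambda(z)$ action blocks.

**Action bidders.** Their first blocks contribute at most $2Kn_1\le4B$ to $\sum_t(\ell_t-v_t)$. Block $s+1$ of action $x$ contributes at most $m+2n_{s+1}(\mu(x)-\theta_s)_+$, where $\theta_s$ is the bid after block $s$.

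Since $n_s\ge M\ge m$, the averaged observations have mean $\mu(x)$, so Lemma 1 applies. As $KL/\varepsilon_0=B$, all action bidders together contribute at most $C(B+Km\lambda(z))$ plus a small variable.

**Pattern bidders.** A block increases an account by at most $N$, so the account never exceeds $(C_0+1)d_j/\varepsilon$. The accounts therefore sum to at most

$$
(C_0+1)\sum_{j,k}\frac{Ld_j}{\varepsilon_{j,k}}\le(C_0+1)B.
$$

A block cut short at time $T$ contributes at most $B$. The complete blocks contribute at most the sum of the accounts plus $S=\sum(\ell_t-Y_t)$, where the sum is over their scored steps. Whether a step belongs to this sum is known before its observation. The Azuma–Hoeffding inequality gives $\mathbb P(S>s)\le e^{-2s^2/T}$, so $(S-\sqrt{TL})_+$ is small. Altogether,

$$
\sum_t(\ell_t-v_t)\le C(B+Km\lambda(z))+\text{small}. \tag{4}
$$

**Winning bids.** The action bidder of $x^\star$ never retires, and $\alpha$-REO gives $T\mu(x^\star)\le V^\star+\alpha T$. By Lemma 1 and $T\varepsilon_0\le B$,

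$$
\sum_tv_t-V^\star\le\alpha T+2B+\text{small}. \tag{5}
$$

Now suppose $p_m>0$. Let $\kappa$ be the least $k$ such that either $\varepsilon_{m,k}>1$ or some bidder of type $(m,\varepsilon_{m,k})$ succeeds. In the first case, $\mathcal R^{\rm cp}\le T\le T\varepsilon_{m,\kappa}$. In the second case, $\sum_tv_t-V^\star\le B+C_0T\varepsilon_{m,\kappa}$. Combining either case with (4) and (5),

$$
\mathcal R^{\rm cp}\le C(B+Km\lambda(z))+C2^{\kappa-1}\min\{\alpha T,T\varepsilon_{m,1}\}+\text{small}.
$$

By independence, $\mathbb P(\kappa>k)\le e^{-2Lk}$. Hence

$$
\mathbb E[2^{\kappa-1}-1]\le\sum_{k\ge1}2^{k-1}e^{-2Lk}\le e^{-L}.
$$

Since $T\varepsilon_{m,1}=K2^mTL/(p_mB)$, we obtain $\mathcal R^{\rm cp}\le C\Phi+\text{small}$. For $p_m=0$ this follows directly from (4) and (5). Taking expectations proves the first claim. Markov's inequality and $e^{-L}\le\delta$ prove the second. ∎

### A.2 Proof of Lemma 1

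Let $\xi_s=(|\bar Y_s-\mu|-\varepsilon r(u_s))_+$ and $Z=\varepsilon^{-1}\sum_s(1+u_{s+1})\xi_s$. By the definition of the price,

$$
\theta_s\le\mu+2\varepsilon+\xi_s,\qquad(\mu-\theta_s)_+\le2\varepsilon u_s^{-3/4}\,\mathbb I(u_s<1)+\xi_s .
$$

The $u_s$ at least double, so

$$
\sum_{u_s<1}u_{s+1}u_s^{-3/4}\le3\sum_{u_s<1}u_s^{1/8}\le C.
$$

This gives both inequalities of the lemma.

To bound $\mathbb EZ$, put $\rho_s=u_sr(u_s)^2=\max\{u_s^{1/2},u_s^{-1/2}\}\ge1$. Integrating Hoeffding's inequality gives

$$
\mathbb E\xi_s\le\frac{\varepsilon\, e^{-2L\rho_s}}{2Lu_sr(u_s)}\le\varepsilon e^{-L}\rho_s^{1/2}e^{-\rho_s}.
$$

Also $1+u_{s+1}\le4\rho_s^2$, so $\mathbb EZ\le4e^{-L}\sum_s\rho_s^{5/2}e^{-\rho_s}$. The last sum is bounded by a universal constant, since each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, contains at most one $u_s$. ∎

### A.3 Proof of Lemma 2

Run the bidder without the retirement rule, and write $d=d_m$. For each pattern $e$, let $Z_e$ be given by Lemma 1 with $L=1$ and sample sizes $1,2,4,\dots$.

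**Bids.** Let $g\le1$ be the least average mean loss over the scored steps of any block. From time $m$ onward, an optimal sequence contains disjoint stretches of length $n$ that cover at least $T-N$ steps. So $Tg\le V^\star+N$.

Fix a block attaining $g$, and let $\bar Z$ be the average of $Z_e$ over its scored steps. Every bid is at most $g+\varepsilon(4+\bar Z)$. By Markov's inequality, $\bar Z\le C$ with probability at least $0.95$.

**Account.** Let $\theta(t)$ be the price used for scored step $t$. Since $m-1\le\varepsilon n$ and $Nv\ge nv$, the account is always at most

$$
\sum_{\rm scored}(Y_t-\ell_t-\varepsilon)+\sum_{\rm scored}(\ell_t-\theta(t))_+ .
$$

By Hoeffding's lemma, the exponential of $8\varepsilon$ times the first sum is a supermartingale. By Ville's inequality, that sum stays below $1/\varepsilon$ with probability at least $1-e^{-8}$.

For the second sum, a pattern $e=(x,y)$ is scored at most $D_e=1+n/\operatorname{per}(y)$ times per block. At most $2^{P-1}$ vectors $y$ have period $P$, so

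$$
\sum_eD_e\le d+nK\sum_{P=1}^m\frac{2^{P-1}}P\le d+\frac{Cnd}m\le\frac{Cd}\varepsilon .
$$

Blocks that start with fewer than $D_e$ observations of $e$ score it at most $2D_e$ times in total. Every other block at most doubles its count. So those other blocks score $e$ at most $2^{s+2}$ times at the price based on $2^s$ observations.

By Lemma 1, the second sum is therefore at most $\sum_e\big(2D_e+2(C+Z_e)/\varepsilon\big)$. This is at most $Cd/\varepsilon$ with probability at least $0.95$. The three failure probabilities sum to less than $e^{-2}$. ∎

## Appendix B: Proof of Theorem 2

For the upper bound, apply Theorem 1 with $M=m$, $p_m=1$, $\delta=1/2$ and

$$
B=Km+\sqrt{KT}+\min\{\alpha T,\sqrt{K2^mT}\}.
$$

Then $L=1$ and $B^2/(KT)\ge Km^2/T$. The last term of $\Phi$ is at most $\alpha T$. If $\alpha T>\sqrt{K2^mT}$, it is also at most $K2^mT/B\le\sqrt{K2^mT}$.

The lower bound rests on two propositions.

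**Proposition 1.** *There are universal $m_0$ and $C_1$ such that, if $K\ge3$, $m\ge m_0$ and $T\ge C_1m$, then $R^\star(m,\alpha)\ge c\min\{\alpha T,\sqrt{K2^mT}\}$.*

**Proposition 2.** *If $K\ge2$ and $T\ge4Km$, then $R^\star(m,0)\ge cKm\,\lambda(Km^2/T)$.*

If $m<m_0$, the conclusion of Proposition 1 follows from (2). If $T<C_1m$, it follows from Proposition 2. So for $K\ge3$ each of the three terms is a lower bound up to a constant, and hence so is their sum.

For $K=2$, use $\beta\le R_{\mathcal A}(m,\alpha)$ in Theorem 3(a). This gives $R_{\mathcal A}(m,\alpha)\ge c\min\{\alpha T,\sqrt{K2^mT/m}\}$. ∎

### B.1 Proof of Proposition 1

In Appendices B.1–B.4, $o(\cdot)$ refers to $m\to\infty$ and is uniform in all other parameters. Set $\gamma=10^{-7}$, $C_1=2/\gamma$, $W=C_1m$ and $q=2/5$.

Call two actions $a,b$ *helpers*, and call the rest *main actions*. A helper's pattern is *eligible* if $\operatorname{per}(y)>m/2$. A main action's pattern is eligible if

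$$
\operatorname{per}(y)>\frac m2,\qquad \sum_{i=2}^my_i>\frac{m-1}2,\qquad|\{i:y_i\ne y_{i+1}\}|\ge \frac m4 .
$$

Each pattern $e$ has a label $\sigma_e\in\{0,1\}$. A pattern, or a step with that pattern, is *good* if the pattern is eligible and has label $1$. Otherwise it is *bad*. Observations are Bernoulli$(1/2-\varepsilon)$ at good steps and Bernoulli$(1/2)$ at bad steps. Every labeling satisfies $\alpha$-REO when $\varepsilon\le\alpha$.

Under the *null law*, labels are independent. They equal $1$ with probability $1/4$ for helpers and with probability $q$ for main actions.

For a main action $x$, call the labels of $(a,b,x)$ *sparse* if every word of length $401m$ over $\{a,b,x,*\}$ has more than $m/1000$ bad steps among its last $400m$. Steps playing $*$ count as bad.

**Lemma 3.** *(i) Under the null law, the labels of $(a,b,x)$ are sparse with probability $1-o(1)$. (ii) If they are sparse for every main action $x$, and $T\ge401m$, then every sequence of $T$ actions has at least $4\gamma T$ bad steps.*

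The patterns of a word $z\in\{a,b,x\}^W$ are its patterns at times $m,\dots,W$. The *planted law* draws null labels and an independent random word $z$, and then sets the labels of all patterns of $z$ to $1$.

**Lemma 4.** *For large $m$, there is a distribution on words $z$ with only eligible patterns for which the following holds. Suppose a test sees all helper labels and adaptively queries at most $Q$ labels of $x$. Then its output distributions under the null and planted laws are within total variation distance $C\sqrt{Q/2^m}+o(1)$.*

**The instances.** To *clean* a main action, reset all its labels to $0$ if its triple is not sparse. Lowering labels preserves sparsity. So by Lemma 3(i), with probability $1-o(1)$ the null helper labels are sparse together with all-zero main labels. On that event every cleaned triple is sparse, however large $K$ is.

Fix an algorithm. Let $I$ be the random instance with null labels and all main actions cleaned. Choose a main action $x$ whose expected number of plays under $I$ is at most $T/(K-2)\le3T/K$. Put $n=300T/K$.

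Define instances $I_0$ and $I_1$ by drawing the labels of $(a,b,x)$ from the null and planted law respectively. In both, the other main actions get independent null labels and are then cleaned. We can couple $I_0$ to equal $I$ with probability $1-o(1)$.

**A test.** Simulate the algorithm. If it attempts more than $n$ plays of $x$, stop and answer "planted". Otherwise, sample $J$ timesteps independently and uniformly. Answer "planted" if the fraction of bad ones is below $3\gamma$. Here $J$ is a constant with $e^{-2J\gamma^2}\le0.01$.

By Markov's inequality, Lemma 3(ii) and Hoeffding's inequality, the test answers "planted" under $I_0$ with probability at most $0.02+o(1)$.

**Running the test with few queries.** Given the helper labels, the test can generate the other main actions itself. It remains to simulate observations of $x$. Let $\zeta$ be a small constant, put $k=\lfloor n/(\zeta2^m)\rfloor$, and take

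$$
\varepsilon=\min\{\alpha/4,\ \zeta^{3/2}\sqrt{2^m/n}\}.
$$

By Pinsker's inequality, the laws of $k$ good observations and $k$ bad observations are at total variation distance $\tau\le\varepsilon\sqrt{2k}\le2\zeta$. We can therefore write them as $(1-\tau)\nu+\tau\nu_{\rm good}$ and $(1-\tau)\nu+\tau\nu_{\rm bad}$ for some probability laws $\nu,\nu_{\rm good},\nu_{\rm bad}$.

For each pattern of $x$, toss a coin with heads probability $\tau$. On tails, draw its first $k$ observations from $\nu$, without a query. On heads, query its label and draw them from $\nu_{\rm good}$ or $\nu_{\rm bad}$. Also query the label if observation $k+1$ is needed, or if the pattern occurs at one of the $J$ sampled steps. This simulation is exact.

The expected number of heads is at most $\zeta2^m$. At most $n/(k+1)\le\zeta2^m$ patterns need observation $k+1$. So for large $m$, under either law, the test uses more than $Q=102\zeta2^m$ queries with probability at most $0.01$.

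Choose $\zeta$ so that $C\sqrt{Q/2^m}\le0.05$, and apply Lemma 4 to the test cut off at $Q$ queries. It follows that the original test answers "planted" under $I_1$ with probability at most $0.09+o(1)$.

**Conclusion.** If the algorithm has at most $2\gamma T$ bad steps, the test answers "planted" with conditional probability at least $0.99$. So under $I_1$, for large $m$, the algorithm has more than $2\gamma T$ bad steps with probability at least $1/2$.

Repeating the planted word gives at most $m\lceil T/W\rceil\le\gamma T$ bad steps. Since CPR is nonnegative, its expectation under $I_1$ is at least

$$
\varepsilon\gamma T/2\ge c\min\{\alpha T,\sqrt{K2^mT}\}. \qquad\blacksquare
$$

### B.2 Proof of Lemma 3

**Part (i).** We use a union bound over words, taking care of patterns that repeat. Suppose a word $z$ violates sparsity. Cut its last $400m$ steps into chunks $J_1,\dots,J_{400}$ of length $m$, numbered backward from the end.

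For each chunk and each letter $\omega\in\{a,b,x\}$, consider the good steps in the chunk that play $\omega$ and whose pattern occurs again later in $z$. If there are any, record a *pointer* $(t,s)$. Here $t$ is the last such step, and $s>t$ is a later occurrence of its pattern. Call the steps $u\le t$ of that chunk with $z_u=\omega$ *copied*. Call all steps that are not copied *free*, and let $f_i$ count the free steps in $J_i$. We need three facts.

1. Good free steps have distinct patterns, since each is the last occurrence of its pattern.
2. The pointers and the letters after $u$ determine whether $u$ is copied, and if so its letter. Indeed, for $u\le t$ in the chunk of a pointer $(t,s)$ for $\omega$, we have $z_u=\omega$ exactly when $z_{u+s-t}=\omega$.
3. We have $f_1\ge m/2$, since eligibility forces $s-t>m/2$ for every pointer.

Let $F_k=f_1+\dots+f_k$. Some $k<400$ has $f_{k+1}\le F_k/50$, because otherwise $F_{400}>1.02^{399}m/2>400m$.

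A *certificate* consists of this $k$, the pointers and letters in $J_1,\dots,J_{k+1}$, and a good or bad mark for each free step in $J_1,\dots,J_k$. It determines the patterns of all marked steps. By Fact 1, the probability that the labels admit a given certificate is at most the product $\Pi$ of the label probabilities of its steps marked good.

Fix $k$ and the pointers. To sum $\Pi$ over certificates, generate letters and marks backward by the following random process.

- Copied steps are determined by Fact 2.
- At a free step in $J_1,\dots,J_k$, give weights $1/4$, $1/4$, $2/5$ to the letters $a,b,x$ marked good. Give weight $1/100$ to each of the four letters marked bad. Choose in proportion to these weights, which total $0.94$.
- At a free step in $J_{k+1}$, choose one of the four letters uniformly.

If this process generates a certificate with probability $P$, then

$$
\Pi\le P\cdot0.94^{F_k}\,100^{m/1000}\,4^{f_{k+1}}\le P\cdot0.97^{m/2}\,100^{m/1000}\le P\cdot0.99^m .
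$$

The values $P$ sum to at most $1$. There are $m^{O(1)}$ choices of $k$ and the pointers, so the total probability is $o(1)$.

**Part (ii).** Put $\eta=1/1000$, and suppose that some $401m$ consecutive steps contain at most $\eta m$ bad ones. We claim that at most one main action has good steps among the last $400m$ of them.

Otherwise, take good plays of distinct main actions $x,x'$ at times $t<t'$ in that range, with no good main play between them. The $m$ steps ending at $t$ contain more than $(m+1)/2$ plays of $x$. They also contain more than $(m-1)/2-\eta m$ plays of $x'$, since step $t'$ is eligible and all plays of $x'$ strictly between $t$ and $t'$ are bad. Hence at most $\eta m$ of these steps play a third action.

By eligibility at $t$, at least $m/4-2\eta m$ adjacent pairs in this window consist of $x$ and $x'$. Each such pair contains a bad step. Indeed, an action that holds a strict majority of the previous $m-1$ steps keeps it when played, so the other action is ineligible at the next step. This gives at least $m/8-\eta m>\eta m$ bad steps, which proves the claim.

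Replacing all other main actions by $*$ now contradicts sparsity. So every sequence has at least $\eta m\lfloor T/(401m)\rfloor\ge4\gamma T$ bad steps. ∎

### B.3 Proof of Lemma 4

Draw $W$ independent letters. The letter $x$ has probability $\pi=1/2+3\sqrt{C_1/m}$, and each helper has probability $(1-\pi)/2\le1/4$. Call the word *typical* if:

1. Every $m-1$ consecutive letters contain more than $(m-1)/2$ copies of $x$.
2. In every $m$ consecutive letters, the counts of $x,a,b$ are within $m^{2/3}$ of $m/2,m/4,m/4$, and the indicator of $x$ changes at least $m/4$ times.
3. No letter's indicator sequence has equal contiguous subwords of length $\lceil m/2\rceil$ at two different positions.

By Kolmogorov's inequality, with probability at least $3/4$ all centered partial counts of $x$ are at most $\sqrt W$ in absolute value. This implies Condition 1. Condition 2 fails with probability $o(1)$ by Hoeffding's inequality, applied separately to even and odd adjacent pairs when counting changes. Condition 3 fails with probability at most $3W^2(4/5)^{m/2}$, by exposing the later subword one letter at a time.

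So for large $m$ the word is typical with probability at least $1/2$. Let $z$ have the law conditioned on being typical. Its patterns are eligible, because Condition 3 excludes periods of at most $m/2$.

Put $k_0=\lfloor m/20\rfloor$. For independent words $z,z'$ with this law, let $G$ and $H$ be their numbers of shared $x$-patterns and shared helper patterns. Define

$$
\Psi=4^Hq^{-\min\{G,k_0\}}.
$$

**Lemma 5.** *$\mathbb E[G\Psi]\le Cm^22^{-m}$ and $\mathbb E\Psi\le1+o(1)$.*

We may assume that the test is deterministic and never repeats a query. Let $X_z$ be the set of $x$-patterns of $z$. Define a *truncated experiment* in which the helper labels are planted, but only the first $k_0$ queries in $X_z$ are *forced* to be $1$. All other queries get independent Bernoulli$(q)$ answers. Given $z$, its likelihood ratio with respect to the null law is

$$
\Lambda_z=\prod_{\text{helper patterns }e\text{ of }z}4\sigma_e\prod_{\text{forced queries }e}\frac{\sigma_e}q .
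$$

Write $\mathbb E_0$ for expectation under the null law. The helper factors of $\Lambda_z\Lambda_{z'}$ have expectation $4^H$. A query forced for both words multiplies the product by a factor with conditional mean $1/q$. Every other query contributes a factor with conditional mean $1$. There are at most $\min\{G,k_0\}$ queries of the first kind, so

$$
\mathbb E_0[\Lambda_z\Lambda_{z'}]\le\Psi .
$$

Hence the $\chi^2$ divergence of the truncated experiment from the null is at most $\mathbb E\Psi-1=o(1)$. Their total variation distance is therefore $o(1)$.

It remains to compare the truncated and planted experiments. Let $S$ be the set of queried patterns, and put $U_e=\mathbb E_z[\mathbb I(e\in X_z)\Lambda_z]$. By the Cauchy–Schwarz inequality,

$$
\mathbb E_{\rm trunc}|S\cap X_z|=\mathbb E_0\sum_{e\in S}U_e\le\Big(Q\,\mathbb E_0\sum_eU_e^2\Big)^{1/2}\le\big(Q\,\mathbb E[G\Psi]\big)^{1/2}\le Cm\sqrt{Q/2^m}.
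$$

The two experiments can be coupled to agree unless $|S\cap X_z|>k_0$ in the truncated one. By Markov's inequality, this has probability at most $C\sqrt{Q/2^m}$. ∎

### B.4 Proof of Lemma 5

Removing the conditioning on one word costs a factor of at most $2$ when bounding a nonnegative expectation. Fix a typical $z$, and let $z'$ have independent letters.

A *match* is a pair $(t,s)$ such that the pattern of $z'$ at $t$ equals the pattern of $z$ at $s$. A match for letter $\omega$ prescribes which of the $m$ positions of $z'$ ending at $t$ hold $\omega$.

**Case $H\ge1$.** Cut $z'$ into $C_1$ chunks of length $m$. For each helper that has a match, record its first match and its last match in each chunk. If $G\ge1$, also record one match for $x$. There are $m^{O(1)}$ possible records. Fix one whose prescriptions are consistent, and let $P_\omega$ be the set of positions prescribed to hold $\omega$. These sets are disjoint.

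For a matched helper $\omega$, every match time lies in $P_\omega$. At least $m/4-o(m)$ elements of $P_\omega$ come before its first match time. So this helper contributes at most $|P_\omega|-m/4+o(m)$ to $H$. The prescription on $P_\omega$ holds with probability at most $4^{-|P_\omega|}$. Each matched helper therefore contributes a factor of at most $2^{-m/2+o(m)}$ to the bound on $\mathbb E[4^H;\text{record}]$. In particular,

$$
\mathbb E[4^H;\,H\ge1]=o(1). \tag{6}
$$

If also $G\ge1$, the positions in $P_x$ give another factor $2^{-m/2+o(m)}$. If both helpers are matched, the total is $2^{-3m/2+o(m)}$. If only one is matched, the window of its first match has at least $m/4-o(m)$ positions outside $P_x$ that are prescribed not to hold that helper. Each gives a further factor $3/4+o(1)$. In both cases,

$$
\mathbb E[G\Psi;\,H\ge1]\le Wq^{-k_0}\,2^{-m+o(m)}(3/4)^{m/4}=o(2^{-m}),
$$

because $(5/2)^{1/20}(3/4)^{1/4}<1$.

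**Case $H=0$, with two match times at least $m/2$ apart.** These two matches prescribe at least $3m/2$ values of the indicator of $x$ in $z'$. The contribution to $\mathbb E[G\Psi]$ is at most $W^5q^{-k_0}\pi^{3m/2}=o(2^{-m})$.

**Case $H=0$, with all match times less than $m/2$ apart.** Assume $G\ge1$. Any two match windows overlap in more than $m/2$ positions. By Condition 3, all matches have the same shift $s-t$. Let the first be $(t,s)$ and the last be $(t+k,s+k)$.

The two indicator sequences of $x$ then agree on $m+k$ consecutive aligned positions. If $i$ of the last $k$ positions hold $x$, then $G\le i+1$, and so $G\Psi\le(k+1)q^{-1-i}$. Now remove the conditioning on $z$ as well, and sum over $t,s,k$. The contribution is at most

$$
\frac{4W^2}q\big(\pi^2+(1-\pi)^2\big)^m\sum_{k\ge0}(k+1)\Big(\frac{\pi^2}q+(1-\pi)^2\Big)^k\le Cm^22^{-m}.
$$

Here we used that $\pi^2+(1-\pi)^2=\frac12(1+36C_1/m)$, and that the ratio in the series tends to $7/8$.

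The three cases prove the first claim. The second follows from (6) and the inequality $\Psi\le1+4^H\,\mathbb I(H\ge1)+G\Psi$. ∎

### B.5 Proof of Proposition 2

For $m=1$ the claim follows from (2), so let $m\ge2$. Fix an algorithm, and put $R=R_{\mathcal A}(m,0)$ and $n=T/K$. By (2) and Theorem 3(b), $R\ge cK(\sqrt n+m)$. Let $\rho=C_2R/K$, where $C_2$ is a large constant, so that $\rho\ge\max\{4\sqrt n,m\}$.

Call a step *warm* if its pattern has $y=(1,\dots,1)$, and *cold* otherwise. In the base instance, cold steps have loss $1$ and warm steps have Bernoulli$(1/2)$ loss. The alternative $(x,\Delta)$ lowers the warm mean of $x$ by $\Delta$. All these instances satisfy $0$-REO.

Set $t_s=K\rho^{2-2^{1-s}}$ for $s\ge1$. Then $t_1\ge m$ and $t_{s+1}=K\rho\sqrt{t_s/K}$. Let $S$ be the number of $s\ge1$ with $t_{s+1}\le T$, and fix such an $s$. Since $t_{s+1}\ge4t_s$, the interval $(t_s,t_{s+1}]$ contains at least $t_{s+1}/2$ steps.

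In the base instance, at least $0.99K$ actions have at most $100t_s/K$ expected plays by time $t_s$. For such an action $x$, let $E$ be the event that $x$ has no warm play in the interval. Consider the alternative with $\Delta=c_1\sqrt{K/t_s}$.

The probability of $E$ does not depend on the law of the warm observations of $x$ after time $t_s$. By the chain rule for relative entropy and Pinsker's inequality, its probabilities in the two instances differ by at most $C\Delta\sqrt{t_s/K}$. This is at most $0.05$ for a small constant $c_1$.

In the alternative, $E$ forces CPR at least $\Delta t_{s+1}/2=c_1C_2R/2$. So $E$ has probability at most $0.05$ there, once $C_2\ge40/c_1$. It thus has probability at most $0.1$ in the base instance.

In the base instance, the expected number of actions with a warm play in the interval is therefore at least $0.89K$. Warm plays of different actions are separated by at least $m-1$ cold steps, and each of these adds $1/2$ to the CPR. Summing over the intervals,

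$$
R\ge S(0.89K-1)(m-1)/2 .
$$

With $y=\rho/m\ge1$, this says that $S\le Cy$. Finally, $t_{S+2}>T$ gives

$$
\tfrac12\log n\le\log\rho<2^{S+1}\log(\rho^2/n)\le2^{Cy+1}\cdot4y\log(2+m^2/n).
$$

Hence $\lambda(m^2/n)\le Cy\le CR/(Km)$, which is the claim. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

Fix an action $x_0$.

**Part (a).** By (2), $R_{\mathcal A}(m,\alpha)\ge\beta$, so we may assume $\alpha>0$. Consider the rotation classes of binary words of length $m$ with at least $m/2$ ones. For each such class and each $x\ne x_0$, form the set of patterns $(x,y)$ with $y$ in the class. These sets are disjoint, and their number $D$ is at least $K2^m/(4m)$.

Put $\Delta=2^{-11}\min\{\alpha,D/\beta\}$. It suffices to show that $R_{\mathcal A}(m,\alpha)\ge\Delta T/16$, so assume $\beta<\Delta T/16$.

Consider the Bernoulli sMAB with mean $1/2$ for $x_0$ and mean $1/2+\Delta$ for all other actions. One of the $D$ sets is visited at most $\beta/(\Delta D)\le T/16$ times in expectation. Lower the means on this set to $1/2-\Delta$. The resulting WTB satisfies $\alpha$-REO with $x^\star=x_0$.

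The relative entropy between the two histories is at most $16\Delta^2\beta/(\Delta D)\le2^{-7}$. Their total variation distance is thus at most $1/16$. In the new instance the algorithm visits the set at most $T/8$ times in expectation, so its expected loss is at least $T/2-\Delta T/8$.

On the other hand, a suitable $m$-periodic sequence over $\{x,x_0\}$ visits the set at every play of $x$ from time $m$ onward. This gives at least $(m/2)(T/m-2)$ visits. Its only steps with loss above $1/2$ occur before time $m$. Since $T\ge8m$, its loss is at most

$$
T/2-\Delta(T/2-m)+\Delta m\le T/2-\Delta T/4 .
$$

So the expected CPR is at least $\Delta T/8$.

**Part (b).** Consider the deterministic sMAB with loss $1/2$ for $x_0$ and loss $1$ for all other actions. Some $x\ne x_0$ has at most $2\beta/(K-1)\le m/2$ expected plays. With probability at least $1/2$, it is played fewer than $m$ times.

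Change the loss of the pattern $(x,(1,\dots,1))$ to $0$. The new instance satisfies $0$-REO. On the event above, the run is unchanged, and its CPR is at least $T/2-m\ge T/4$. ∎

### C.2 Proof of Corollary 1

Let $\beta=R_{\mathcal A}(1,0)$. Take $\delta=1/2$, $B=8\beta+\sqrt{KT}$, $M=\lfloor B/K\rfloor$ and $p_j=1/(j(j+1))$. By (2), $B\asymp\beta$.

If $m>M$, then Theorem 3(b) gives $R_{\mathcal A}(m,\alpha)\ge T/8$. The claim follows because CPR never exceeds $T$.

If $m\le M$, then Theorem 1 bounds the expected CPR by

$$
C\big(\beta\log T+\min\{\alpha T,\ m^2K2^mT/\beta\}\big).
$$

Compare this with Theorem 3(a). If $2^m/m\ge T$, both minima equal $\alpha T$, since $\beta\le T$. Otherwise $m=O(\log T)$, and the minima differ by a factor of at most $m^3$. ∎
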